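\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bG}{\boldsymbol{\Gamma}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Entanglement Hamiltonians of area-law states:\\ a light cone and certified learning at typical cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Lieb--Robinson bound for entanglement Hamiltonians that assumes only an upper bound on entropy. Let a lattice state obey an area law up to logarithms, and sweep an entanglement cut through the lattice one site at a time. At most steps, modular flow keeps an operator on the site just crossed within distance $e^{(2\pi+o(1))|t|}$ of that site, with errors measured in the KMS seminorm of the state. This is the light cone of the Lorentz boost in the Bisognano--Wichmann theorem, and the constant $2\pi$ cannot be lowered. For translation-invariant states the bound holds for every local operator on a half-chain, and in higher dimensions it holds almost surely for operators in the rough layer of a randomly roughened plane. It can fail for flat cuts. We also give an inequality that certifies a proposed entanglement Hamiltonian of an arbitrary state, in the same seminorm, from correlations across the cut. This yields an algorithm that learns the action of the entanglement Hamiltonian on local operators at the cuts above, with no ansatz and with rigorous error bars. The number of copies is logarithmic in the system size and exponential in a power of the inverse accuracy.
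\end{abstract}

\section{Introduction}
The subject of this work is the problem of learning an entanglement Hamiltonian from local measurements. The entanglement Hamiltonian of a region $A$ is $k_A=-\log\rho_A$, and the dynamics it generates is called modular flow. For a half-space in the vacuum of a relativistic field theory, the Bisognano--Wichmann theorem \cite{BW} identifies this flow with a Lorentz boost of rapidity $2\pi t$. An operator at distance $r$ from the cut therefore stays within distance $re^{2\pi|t|}$ of it. Experiments on lattice systems take this as a guide and fit a local ansatz for $k_A$ \cite{Kokail,Joshi}. Outside of special models, however, there has been little rigorous reason to expect $k_A$ to be local, or to be determined by local data.

Entanglement Hamiltonians were one of the motivations for the learning algorithm of Artymowicz \cite{Art}. It compresses the modular operator to a space of local operators and uses the logarithm of the resulting matrix to bound entropy production from below. Since the bound is one-sided, the algorithm can refute a proposed Hamiltonian but cannot confirm one. Confirmation has required a promise that the state is thermal for a local Hamiltonian \cite{AFFS}, and for an entanglement Hamiltonian this promise is the very thing in question.

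We make two contributions. The first is a light cone for modular flow that holds in every state (Theorem \ref{thm:cone}). Let a region grow one site at a time, in any order, and consider an operator on the site that has just been added. For most sites of a window $W$, its modular flow is reproduced using only the reduced state on $W$, as long as
\[
e^{2\pi|t|}\,S(W)\ll |W|.
\]
Errors are measured in the KMS seminorm (\ref{eqn:kms}). For a cube of side $\ell$ in an area-law state, the condition reads $\ell\gg e^{2\pi|t|}$. So the relativistic light cone, with its exact constant, follows from the area law alone, without Lorentz invariance, a spectral gap, or a parent Hamiltonian. For translation-invariant states we also treat arbitrary local operators on a half-chain and, in higher dimensions, operators in the rough layer of a randomly roughened plane (Theorem \ref{thm:ti}).

The second contribution is a confirmation step for learning. Correlations between $A$ and its complement bound the modular operator from the other side. This gives a positive observable whose expectation value bounds the error of a proposed entanglement Hamiltonian on a given local operator, for an arbitrary state and in the same seminorm (Theorem \ref{thm:cert}). At the cuts just described the area law guarantees that a small certificate exists. The result is a learning algorithm that needs no ansatz (Theorem \ref{thm:learn}). Its sample complexity is logarithmic in the system size, although exponential in a power of the inverse accuracy.

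These results justify the locality that entanglement Hamiltonian tomography relies on, for interacting states that need not be solvable. They also show where it stops. The constant $2\pi$ is attained by the XX chain. In two dimensions some restriction on the cut is necessary, since a depth-two circuit can produce arbitrarily fast modular flow along a flat cut. We do not claim that $k_A$ has the Bisognano--Wichmann \emph{form}, only that its flow obeys the same speed limit.

Section \ref{sec:cone} states the light cone. Section \ref{sec:alg} gives the certificate and the algorithm, and Section \ref{sec:ex} the two examples. Section \ref{sec:out} lists open questions. Appendix \ref{sec:comp} discusses earlier work and the origin of the techniques, Appendix \ref{sec:proofs} proves the theorems, and Appendix \ref{sec:exproofs} works out the examples.

\section{The light cone}\label{sec:cone}
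This section states the locality results. Their proofs are in Appendix \ref{sec:proofs}.

Consider a finite or countable set of sites, each with a finite-dimensional Hilbert space, and a state $\omega$, pure or mixed. For a finite set $A$ we write $\A_A$ for the operators on $A$, $\rho_A$ for the reduced density matrix, and $S(A)$ for its entropy in nats. We set $k_A=-\log\rho_A$ on the support of $\rho_A$ and $k_A=0$ on its kernel. The modular flow and the KMS seminorm are
\begin{align}
\alpha^A_t(a):=e^{-itk_A}ae^{itk_A},\qquad \|b\|_A:=\|\rho_A^{1/4}\,b\,\rho_A^{1/4}\|_2 , \label{eqn:kms}
\end{align}
where $\|\cdot\|_p$ is the Schatten norm. The operator norm is written $\|\cdot\|$. Some weighting by the state is unavoidable, because on the eigenspaces where $\rho_A$ is very small, a negligible change of the state can change $k_A$ completely. The seminorm (\ref{eqn:kms}) is the one used to identify the coefficients of a local Hamiltonian in \cite{CAN}.

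Let $\Lambda$ be a region, possibly infinite, let $W$ be a finite window, and let $X\subset\Lambda\cap W$. We measure how well the window reproduces the modular flow by
\begin{align}
\err_W(t;X,\Lambda):=\sup_{A,\,a}\ \|\alpha^A_t(a)-\alpha_t^{\Lambda\cap W}(a)\|_A .
\end{align}
The supremum runs over all $a\in\A_X$ with $\|a\|\le1$ and all finite $A$ with $A\cap W=\Lambda\cap W$. The approximant $\alpha_t^{\Lambda\cap W}(a)$ is supported in $W$ and is computed from $\rho_W$. A bound on $\err_W$ is thus a Lieb--Robinson bound \cite{LR} that is uniform in the size of $A$, and also a statement that the flow can be learned locally.

With $S(X|L)=S(X\cup L)-S(L)$, define
\begin{align}
\delta_W(X,\Lambda):=S\big(X\,\big|\,(W\cap\Lambda)\setminus X\big)+S\big(X\,\big|\,W\setminus(\Lambda\cup X)\big). \label{eqn:delta}
\end{align}
By strong subadditivity this is nonnegative and does not increase when $W$ grows. It is unaffected by which sites of $X$ belong to $\Lambda$, so we use it also when $X\not\subset\Lambda$.

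\begin{theorem}\label{thm:cone}
For every state, every finite $W$, every $X\subset\Lambda\cap W$ and every real $t$,
\begin{align}
\err_W(t;X,\Lambda)\le4\big(\sinh^2(\pi t)\,\delta_W(X,\Lambda)\big)^{1/5}. \label{eqn:cone}
\end{align}
Moreover, if $\preceq$ is any total order on the sites and $\Lambda_x=\{y:y\succeq x\}$, then
\begin{align}
\sum_{x\in W}\delta_W(x,\Lambda_x)=2S(W), \label{eqn:sumrule}
\end{align}
and consequently
\begin{align}
\frac1{|W|}\sum_{x\in W}\err_W(t;x,\Lambda_x)\le4\left(e^{2\pi|t|}\,\frac{S(W)}{|W|}\right)^{1/5}. \label{eqn:avg}
\end{align}
\end{theorem}

The regions $\Lambda_x$ may be half-spaces, balls, or any other nested family that changes by one site at a time. The constants do not depend on the local dimension, so blocks of sites may be treated as single sites. If $W\subset\Z^D$ is a cube of side $\ell$ and $S(W)=O(\ell^{D-1})$, the right side of (\ref{eqn:avg}) is $O\big((e^{2\pi|t|}/\ell)^{1/5}\big)$.

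Translation invariance removes the average over sites.

\begin{theorem}\label{thm:ti}
Let $\omega$ be a translation-invariant state on $\Z^D$, let $S_\ell$ be the entropy of a cube of $\ell^D$ sites, and put $W_\ell=X+[-\ell,\ell]^D$. Consider any of the following cases.
\begin{enumerate}[i)]
\item $D=1$, $\Lambda=[1,\infty)$ and $X=[1,r]$.
\item $\Lambda=\{y:y\succeq0\}$ for a translation-invariant total order, and $X=\{0\}$. An example is a half-space $\{v\cdot y\ge0\}$ where $v$ has rationally independent coordinates.
\item $X$ is a finite subset of the slab $|y_1|\le r$, and $\Lambda=X\cup\{y:y_1+\xi_y>u\}$. Here $u$ is uniform on $[0,1]$, each $\xi_y$ has the same continuous density $f$, which is positive on $[-r-1,r+1]$, and all these variables are independent.
\end{enumerate}
Then, with the expectation needed only in case iii),
\begin{align}
\E\,\delta_{W_\ell}(X,\Lambda)\le C\,\frac{S_\ell}{\ell^D},\qquad
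\E\,\err_{W_\ell}(t;X,\Lambda)\le4\left(Ce^{2\pi|t|}\,\frac{S_\ell}{\ell^D}\right)^{1/5}. \label{eqn:ti}
\end{align}
One can take $C=2r$ in case i) and $C=2$ in case ii). In case iii), $C$ depends only on $X$ and $f$. If $S_\ell\le\ell^{D-1+o(1)}$, then for every $\lambda>2\pi$ we have, almost surely,
\begin{align}
\err_{W_\ell}(t;X,\Lambda)\to0\quad\text{as }|t|\to\infty\text{ with }\ell=\lceil e^{\lambda|t|}\rceil . \label{eqn:as}
\end{align}
Finally, in case i), if $S_\ell=c\log\ell+O(1)$ with $c\ge0$, then uniformly in $r$, $\ell$ and $t$,
\begin{align}
\err_{W_\ell}(t;X,\Lambda)=O\big((re^{2\pi|t|}/\ell)^{1/5}\big). \label{eqn:boost}
\end{align}
\end{theorem}

The hypothesis of (\ref{eqn:boost}) includes bounded entropy and the logarithmic law of conformally critical chains. Its conclusion has the same dependence on both $r$ and $t$ as a Lorentz boost. In case iii) the roughness may have bounded width. If instead $f$ is positive everywhere, then a single random cut almost surely satisfies (\ref{eqn:as}) for all finite $X$ at once.

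The KMS seminorm can be replaced by the usual mean square when the operator produces entropy at a bounded rate. The Lindbladian with jump operator $a$ changes $S(A)$ at the rate $\omega(a^*[k_A,a])$, which is the quantity bounded from below in \cite[Theorem 1]{Art}.

\begin{corollary}\label{cor:gns}
Suppose that $\rho_A$ is invertible, $X\subset A\cap W$, and $a\in\A_X$ has $\|a\|\le1$ and $\omega(a^*[k_A,a])\le g$. Then $b=\alpha_t^A(a)-\alpha_t^{A\cap W}(a)$ satisfies, for every $E>0$,
\begin{align}
\omega(b^*b)\le2e^{E/4}\err_W(t;X,A)+4\sqrt{(g+1)/E}.
\end{align}
\end{corollary}

For fixed $g$, the left side therefore tends to zero whenever $\err_W$ does, and the light cone is the same.

\section{Algorithm}\label{sec:alg}
We now turn to learning. We first show how to certify a proposed generator for the modular flow, and then how to find one whose certificate is small.

Let $A$ and $R$ be disjoint finite sets. A \emph{trial generator} is a linear map $H$ on a subspace $\mathcal P\subset\A_A$ that is diagonalizable with real eigenvalues. An example is $H=[h,\cdot\,]$ on $\mathcal P=\A_M$, where $M\subset A$ and $h\in\A_M$ is selfadjoint. Fix $a\in\mathcal P$ and put $x_s=s(s+e^{-H})^{-1}a$ for $s>0$. Choose any continuous family $y_s\in\A_R$ for which $(1+s)\|y_s\|$ is bounded, and define
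\begin{align}
o:=\frac1\pi\int_0^\infty\Big[(a-x_s-y_s)^*(a-x_s-y_s)+\frac1s(x_s-sy_s)(x_s-sy_s)^*\Big]\frac{ds}{\sqrt s}. \label{eqn:witness}
\end{align}
The bracket is $O(1/(1+s))$, so the integral converges to a positive operator.

\begin{theorem}\label{thm:cert}
For every state $\omega$ and every real $t$,
\begin{align}
\|\alpha^A_t(a)-e^{-itH}a\|_A\le|\sinh(\pi t)|\sqrt{\omega(o)},\qquad
\|[k_A,a]-Ha\|_A\le\pi\sqrt{\omega(o)}. \label{eqn:cert}
\end{align}
\end{theorem}

The left sides are nonlinear functions of the whole of $\rho_A$. The right sides involve one expectation value, which is local if $\mathcal P$ and the $y_s$ are. The choice of $H$ and $y_s$ may come from noisy data or from a heuristic without affecting the validity of the bound.

If $x_s$ and $y_s$ are optimized over given subspaces, the certificate has a closed form. Let $a_1,\dots,a_p\in\A_A$ and $b_1,\dots,b_q\in\A_R$ satisfy $\omega(a_i^*a_j)=\delta_{ij}$ and $\omega(b_i^*b_j)=\delta_{ij}$, and set
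\begin{align}
\bD_{ij}=\omega(a_ja_i^*),\qquad\bD'_{ij}=\omega(b_jb_i^*),\qquad\bV_{ij}=\omega(b_i^*a_j).
\end{align}
The first matrix is the one used in \cite{Art}. The second is its analogue on the other side of the cut, and the third holds the correlations across the cut.

\begin{corollary}\label{cor:matrix}
Suppose that $\bD$ and $\bD'$ are invertible, and let $\bG=\bD^{1/2}-\bV^\dagger(\bD')^{-1/2}\bV$. Then for every $a=\sum_iv_ia_i$,
\begin{align}
\Big\|[k_A,a]+\sum_i(\log(\bD)v)_i\,a_i\Big\|_A^2\le\pi^2\,v^\dagger\bG v .
\end{align}
\end{corollary}

This can be used to check any ansatz $h\in\A_A$, such as the output of the semidefinite program of \cite{Art}. Put $b=[h,a]+\sum_i(\log(\bD)v)_ia_i$. Since $\|b\|_A^2\le\omega(b^*b+bb^*)/2$, the triangle inequality gives
\begin{align}
\|[k_A-h,a]\|_A\le\pi\sqrt{v^\dagger\bG v}+\sqrt{\omega(b^*b+bb^*)/2}. \label{eqn:check}
\end{align}
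Given the expectation values, evaluating this takes only linear algebra in dimensions $p$ and $q$.

To guarantee a small certificate we use all operators in a window. Let the system consist of $n$ qubits, partitioned into cells $W$ of at most $m$ qubits each. Fix a tolerance $0<\kappa\le1$ and put $\tau=\kappa^2/(128m)$.
\begin{enumerate}
\item Estimate every nontrivial Pauli expectation value within each cell to accuracy $4^{-m}\tau$. Let $\tilde\rho_W$ be the selfadjoint matrix of trace one with these expectation values.
\item Set $\hat\rho_W=(\tilde\rho_W+2\tau\,2^{-|W|}1)/(1+2\tau)$.
\item Given a region $A$, output $h_A=-\sum_W\log\hat\rho_{A\cap W}$, where $\hat\rho_{A\cap W}$ is the marginal of $\hat\rho_W$. For $X\subset A\cap W$, also output the value $\hat\delta_W(X,A)$ of (\ref{eqn:delta}) in the state $\hat\rho_W$.
\end{enumerate}

\begin{theorem}\label{thm:learn}
For any $n$-qubit state and $0<\eta\le 1/2$, step 1 succeeds with probability at least $1-\eta$ using single-qubit measurements on $2^{O(m)}\kappa^{-4}\log(n/\eta)$ copies. If it succeeds, then for all regions $A$, all cells $W$, all $X\subset A\cap W$, all $a\in\A_X$ with $\|a\|\le1$, and all $t$,
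\begin{align}
\|[k_A-h_A,a]\|_A&\le8\,\hat\delta_W(X,A)^{1/4},\label{eqn:learn1}\\
\|\alpha_t^A(a)-e^{-ith_A}ae^{ith_A}\|_A&\le3\,|\sinh(\pi t)|\,\hat\delta_W(X,A)^{1/4},\label{eqn:learn2}\\
\hat\delta_W(X,A)&\le\delta_W(X,A)+\kappa.\label{eqn:learn3}
\end{align}
\end{theorem}

The first two inequalities are error bars, valid for any state and any cut. The third shows that they are small whenever $\delta_W$ is. Suppose for instance that the cells are cubes of side $\ell$ with $S(W)\le c\ell^{D-1}$. By (\ref{eqn:sumrule}), for any order on the sites and any operators $a_x\in\A_x$ of norm one,
\begin{align}
\frac1n\sum_x\|[k_{\Lambda_x}-h_{\Lambda_x},a_x]\|_{\Lambda_x}\le8\,(2c/\ell+\kappa)^{1/4}.
\end{align}
Under an area law, mean error $\epsilon$ is therefore reached with $\exp(O(\epsilon^{-4D}))\log(n/\eta)$ copies. In the cases of Theorem \ref{thm:ti} one takes $W_\ell$ as a cell and obtains the same conclusion for the given set $X$, in expectation over the cut in case iii). Logarithmic corrections to the area law add logarithms of $1/\epsilon$ to the exponent.

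\section{Examples}\label{sec:ex}
Two exactly solvable states show that the rate and the restriction on the cut in Section \ref{sec:cone} are both needed. The calculations are in Appendix \ref{sec:exproofs}.

\subsubsection*{The XX chain}
The ground state of the XX chain in zero field has $S_\ell=\frac13\log\ell+O(1)$ \cite{JK}. By (\ref{eqn:boost}), a window of length $\ell\gg e^{2\pi t}$ captures the flow of an operator at the cut. A window of length $\ell\ll e^{2\pi t}$ does not.

\begin{prop}\label{prop:xx}
In this state let $a$ be the spin raising operator at site $1$. For all $t\ge0$ and all $b\in\A_{[1,\ell]}$ with $\|b\|\le1$,
\begin{align}
\liminf_{n\to\infty}\|\alpha_t^{[1,n]}(a)-b\|_{[1,n]}^2\ge\frac1\pi-4\big(\ell e^{-2\pi t}\big)^{1/4}.
\end{align}
\end{prop}

In particular, $2\pi$ cannot be replaced by a smaller constant in (\ref{eqn:avg}), (\ref{eqn:as}) or (\ref{eqn:boost}).

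\subsubsection*{A flat cut in two dimensions}
\begin{prop}\label{prop:flat}
For every $L\ge2$ there is a periodic pure state on $\Z^2$, with two qubits per site, prepared from a product state by two layers of gates of range one, with the following property. At every site $x$ there is a unitary $a$ such that
\[
\|\alpha_1^A(a)-b\|_A^2\ge3/4
\]
for every $b\in\A_A$ whose support has diameter less than $L-1$. Here $A$ is any finite subset of the half-plane $\{y_1\ge x_1\}$ that contains all sites of the half-plane within distance $L$ of $x$.
\end{prop}

These states obey an area law with a constant independent of $L$. So the area law gives no uniform light cone for flat cuts, even on average over positions. By contrast, the bound (\ref{eqn:ti}) for a rough cut holds for a random translate of any periodic state, with $C$ independent of the period (see the end of the proof of Theorem \ref{thm:ti}).

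\section{Outlook}\label{sec:out}
We close with the main limitations. The rate $2\pi$ is optimal, but we have not optimized the powers $1/5$ and $1/4$, and the windows required by Theorem \ref{thm:learn} are too large for practice. The bound (\ref{eqn:check}) is cheap to evaluate with few operators, but we have no guarantee that it is then small, and we have not tested it numerically. Finding such a guarantee for interacting critical states is a natural next step. It also remains open whether a spectral gap improves the decay of $\delta_W$ at a rough cut from $1/\ell$ to an exponential in dimension two and higher. By (\ref{eqn:cone}), that would make the light cone linear in $t$.

\appendix
\section{Comparison to other work}\label{sec:comp}
Here we place the results among earlier ones and record which ingredients are borrowed. We know of no previous light cone or learning guarantee for entanglement Hamiltonians that assumes only an upper bound on entropy.

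\subsubsection*{Learning under a promise}
The algorithms of \cite{Art,AFFS} rest on the matrix energy-entropy balance inequality of \cite{FFS}. The intervals returned in \cite{AFFS} are rigorous provided that the true Hamiltonian lies in the chosen ansatz. Efficient learning at all temperatures is achieved in \cite{BLMT,CAN} and extended to metastable states in \cite{Berg,WYC}. These algorithms recover coefficients and, on lattices, scale far better with the accuracy than ours. All of them assume an underlying local Hamiltonian of bounded strength. An entanglement Hamiltonian comes with no such promise, and even the Bisognano--Wichmann ansatz has unbounded couplings. Methods designed for entanglement Hamiltonians \cite{Kokail,Joshi,YLDY} fit a prescribed family of operators to the data.

\subsubsection*{Locality of entanglement Hamiltonians}
Lattice versions of the Bisognano--Wichmann theorem are known for free and integrable models and have numerical support more broadly; see \cite{DEFV,PE}. Kim \cite{Kim13} and Kato and Brand\~ao \cite{KB} derive locality properties of entanglement Hamiltonians from small conditional mutual information. They obtain this from an area law in the strong sense of an approximate equality, whose boundary terms cancel. We use only an inequality, and pay for it by restricting the cut.

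The use of (\ref{eqn:delta}) as a local upper bound on conditional mutual information is due to Kim \cite{Kim14}. Averaging the chain rule over a random order goes back to Kieffer \cite{Kieffer}. A related qualitative result is that of Liu and van Luijk \cite{LvL}, who characterize Haag duality entropically and show that for translation-invariant pure chains it is equivalent to zero entropy density. Proposition \ref{prop:flat} adapts Bravyi's example of spurious topological entropy \cite{ZH}, and Proposition \ref{prop:xx} uses standard free-fermion methods \cite{PE}.

\subsubsection*{Data processing and the rate $2\pi$}
Petz \cite{Petz} showed that equality in data processing forces the Connes cocycles to agree. Stability results appear in \cite{CV,GW}. Lemma \ref{lem:cocycle} below is not new: it keeps one of the two boundary terms in the identity of Yang \cite[Theorem II.1]{Yang}, and its interpolation method is that of \cite{JRSWW}. We include the short proof. Exponential rates set by the width of a strip of analyticity are familiar from modular theory \cite{Fred} and from bounds on chaos \cite{MSS,dBL}. What we add is the passage from cocycles to the flow of local operators, with constants independent of dimension, and the finding that the area law turns this rate into the sharp spatial light cone.

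\subsubsection*{Variational principles}
The minimum in Lemma \ref{lem:var} is the variational formula of Pusz and Woronowicz \cite{PW} and Kosaki \cite{Kosaki}. The opposite bound reflects the fact that the modular operators of an algebra and its commutant are inverse to each other, which also underlies \cite{LKH}. Using a primal-dual gap as an a posteriori error bound is the idea of Prager and Synge \cite{PS}. Theorem \ref{thm:cert} applies it to modular flow.

\section{Proofs}\label{sec:proofs}
We first prove a variational lemma, which is used throughout, and then take the statements in order.

When $\rho_A$ is invertible we use the GNS inner product $\langle a|b\rangle=\omega(a^*b)$ on $\A_A$ and the modular operator $\Delta b=\rho_Ab\rho_A^{-1}$. It is positive for this inner product, and
\begin{align}
\langle a|\Delta|b\rangle=\omega(ba^*),\qquad\Delta^{it}a=\alpha^A_t(a),\qquad\langle b|\Delta^{1/2}|b\rangle=\|b\|_A^2 .
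\end{align}
Now let $\omega$ be arbitrary, and fix $a\in\A_A$ and a finite set $R$ disjoint from $A$. For $s>0$, $x\in\A_A$ and $y\in\A_R$ define
\begin{align}
U_s(x)&=\omega\big((a-x)^*(a-x)\big)+s^{-1}\omega(xx^*),\qquad\Phi_A(s)=\min_{x\in\A_A}U_s(x),\\
L_s(y)&=2\re\omega(a^*y)-\omega(y^*y)-s\,\omega(yy^*).
\end{align}
Since $\A_A$ and $\A_R$ commute, the terms containing both $x$ and $y$ cancel on the right of
\begin{align}
U_s(x)-L_s(y)=\omega\big((a-x-y)^*(a-x-y)\big)+s^{-1}\omega\big((x-sy)(x-sy)^*\big). \label{eqn:sos}
\end{align}
In particular, the observable (\ref{eqn:witness}) satisfies
\begin{align}
\omega(o)=\frac1\pi\int_0^\infty\big(U_s(x_s)-L_s(y_s)\big)\frac{ds}{\sqrt s}. \label{eqn:gap}
\end{align}
We will repeatedly use
\begin{align}
\frac1\pi\int_0^\infty\frac{1}{s+\lambda}\,\frac{ds}{\sqrt s}=\lambda^{-1/2}\qquad(\lambda>0). \label{eqn:int}
\end{align}

\begin{lemma}\label{lem:var}
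For every state the following hold.
\begin{enumerate}[i)]
\item $\|a\|_A^2=\frac1\pi\int_0^\infty\Phi_A(s)s^{-1/2}ds$. Hence $\|a\|_A\le\|a\|_M$ whenever $a\in\A_M$ and $M\subset A$.
\item $L_s(y)\le\Phi_A(s)$ for all $y\in\A_R$.
\item If $\omega$ is pure on $A\cup R$, equality holds in ii) for a continuous family $y_s$ with $(1+s)\|y_s\|$ bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
In an eigenbasis of $\rho_A$, with eigenvalues $p_i$, we have
\[
U_s(x)=\sum_{ij}\big(p_j|a_{ij}-x_{ij}|^2+s^{-1}p_i|x_{ij}|^2\big).
\]
Minimizing each term gives
\begin{align}
\Phi_A(s)=\sum_{p_i,p_j>0}|a_{ij}|^2\frac{p_ip_j}{p_i+sp_j}. \label{eqn:phi}
\end{align}
By (\ref{eqn:int}), the integral in i) equals $\sum_{ij}|a_{ij}|^2\sqrt{p_ip_j}=\|a\|_A^2$. Enlarging the algebra can only lower the minimum, which gives the second claim of i). Part ii) follows because (\ref{eqn:sos}) is nonnegative.

For iii), take a Schmidt decomposition $\sum_i\sqrt{p_i}\,|i\rangle_A|i\rangle_R$ and let $y=\sum z_{ij}|j\rangle\langle i|$, summed over indices with $p_i,p_j>0$. Then
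\[
L_s(y)=\sum\Big(2\sqrt{p_ip_j}\,\re(\overline{a_{ij}}z_{ij})-(p_i+sp_j)|z_{ij}|^2\Big).
\]
This equals (\ref{eqn:phi}) for $z_{ij}=a_{ij}\sqrt{p_ip_j}/(p_i+sp_j)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:cone}}
We begin with the estimate on cocycles credited in Appendix \ref{sec:comp}. Write $D(\rho\|\nu)=\tr\rho(\log\rho-\log\nu)$.

\begin{lemma}\label{lem:cocycle}
Let $\rho,\nu$ be invertible density matrices on $A$, with marginals $\rho_M,\nu_M$ on $M\subset A$. Put $u_t=\nu^{it}\rho^{-it}$ and $v_t=\nu_M^{it}\rho_M^{-it}$. Then
\begin{align}
\frac\pi2\int_{-\infty}^\infty\frac{\|(u_t-v_t)\rho^{1/2}\|_2^2}{\sinh^2(\pi t)}\,dt\le D(\rho\|\nu)-D(\rho_M\|\nu_M).
\end{align}
\end{lemma}
\begin{proof}
Let $\zeta(z)=\nu^z\nu_M^{-z}\rho_M^z\rho^{1/2-z}$ and $G(z)=\tr(\rho^{1/2}\zeta(z))$. These functions are entire and bounded on the strip $0\le\re z\le1/2$. On $\re z=0$ we have $\|\zeta(z)\|_2=1$ by unitary invariance. On $\re z=1/2$,
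\[
\|\zeta(z)\|_2^2=\tr\big(\nu\,\nu_M^{-z}\rho_M\nu_M^{-\bar z}\big)=1,
\]
as one sees by first tracing out $A\setminus M$. Hence $|G|\le1$ on the strip, and $1-\re G$ is a bounded nonnegative harmonic function there. Write its value at $0<\theta<1/2$ as a Poisson integral and drop the contribution of the line $\re z=1/2$:
\begin{align}
1-\re G(\theta)\ge\int_{-\infty}^\infty\frac{\sin(2\pi\theta)}{\cosh(2\pi t)-\cos(2\pi\theta)}\,\big(1-\re G(-it)\big)\,dt. \label{eqn:poisson}
\end{align}
We have $G(0)=1$ and $-G'(0)=D(\rho\|\nu)-D(\rho_M\|\nu_M)$. Also $G(-it)=\tr(\rho\,u_t^*v_t)$, so that $1-\re G(-it)=\frac12\|(u_t-v_t)\rho^{1/2}\|_2^2$. Divide (\ref{eqn:poisson}) by $\theta$ and let $\theta\downarrow0$. The kernel divided by $\theta$ tends to $\pi/\sinh^2(\pi t)$, and Fatou's lemma gives the claim.
\end{proof}

Fix a finite $A$ with $A\cap W=\Lambda\cap W=:M$, and $a\in\A_X$ with $\|a\|\le1$. Abbreviate $\rho=\rho_A$, $\delta=\delta_W(X,\Lambda)$, and
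\[
e(t)=\|\alpha^A_t(a)-\alpha^M_t(a)\|_A .
\]

\emph{Step 1: reduction to invertible states.} Mix the state on $A\cup W$ with the maximally mixed state, with weight $\epsilon\downarrow0$. Entropies converge, and so does $\rho^{1/4+it}a\rho^{1/4-it}$. If $\Pi$ is the support projection of $\rho_M$, then $\rho^{1/4}=\rho^{1/4}\Pi$, and the perturbed marginal satisfies $\Pi\rho_{M,\epsilon}^{it}\to\Pi e^{-itk_M}$. So $\rho^{1/4}\alpha_t^M(a)\rho^{1/4}$ converges as well. We may therefore assume that $\rho$ is invertible.

\emph{Step 2: an integrated bound.} Let $\nu$ be the product of $\rho_{A\setminus X}$ and the maximally mixed state on $X$. Then
\[
D(\rho\|\nu)-D(\rho_M\|\nu_M)=S(X|M\setminus X)-S(X|A\setminus X)\le\delta .
\]
The inequality is weak monotonicity, $S(X|A\setminus X)+S(X|W\setminus A)\ge0$. Both $\nu$ and $\nu_M$ commute with $a$. Hence $\alpha^A_t(a)=u_t^*au_t$ and $\alpha^M_t(a)=v_t^*av_t$, and with $w=u_t-v_t$ their difference is $w^*au_t+v_t^*aw$. H\"older's inequality gives $e(t)\le2\|w\rho^{1/4}\|_4$. Since $\|w\|\le2$,
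\[
\|w\rho^{1/4}\|_4^4=\|w\rho^{1/2}w^*\|_2^2\le4\|w\rho^{1/2}\|_2^2 .
\]
Thus $e(t)^4\le64\|(u_t-v_t)\rho^{1/2}\|_2^2$, and Lemma \ref{lem:cocycle} yields
\begin{align}
\int_{-\infty}^\infty\frac{e(t)^4}{\sinh^2(\pi t)}\,dt\le\frac{128}\pi\,\delta. \label{eqn:integrated}
\end{align}

\emph{Step 3: a pointwise bound.} Using $y^2\exp(-|y|/2)\le16\exp(-2)<3$, we find in an eigenbasis of $\rho$ that
\[
\Big\|\frac d{dt}\alpha^A_t(a)\Big\|_A^2=\sum_{ij}|a_{ij}|^2\sqrt{p_ip_j}\,\log^2\frac{p_i}{p_j}\le3\sum_{ij}|a_{ij}|^2(p_i+p_j)\le6 .
\]
The same holds with $M$ in place of $A$. By Lemma \ref{lem:var} i), the function $e$ is therefore Lipschitz with constant $2\sqrt6<5$.

Let $t>0$. Since $e(0)=0$, the interval $J=[t-e(t)/5,\,t]$ lies in $[0,t]$. On it $e(t')\ge e(t)-5(t-t')$, so $\int_Je(t')^4dt'\ge e(t)^5/25$. Now (\ref{eqn:integrated}) gives
\[
e(t)^5\le\frac{3200}\pi\sinh^2(\pi t)\,\delta\le4^5\sinh^2(\pi t)\,\delta .
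\]
Negative $t$ is treated in the same way. This proves (\ref{eqn:cone}).

\emph{Step 4: summing over the window.} By definition,
\[
\delta_W(x,\Lambda_x)=S(x\,|\,\{y\in W:y\succ x\})+S(x\,|\,\{y\in W:y\prec x\}).
\]
By the chain rule, each of the two terms sums to $S(W)$, which is (\ref{eqn:sumrule}). Concavity of the fifth root and $\sinh^2(\pi t)\le e^{2\pi|t|}/4$ then give (\ref{eqn:avg}). \qed

\subsubsection*{Proof of Theorem \ref{thm:ti}}
The second inequality in (\ref{eqn:ti}) follows from the first by (\ref{eqn:cone}) and concavity, so we bound $\delta$.

Part $i)$. Here $\delta_{W_\ell}(X,\Lambda)=2(S_{\ell+r}-S_\ell)$. By strong subadditivity $S_\ell$ is concave, with $S_0=0$. Hence
\[
\delta_{W_\ell}(X,\Lambda)\le2r(S_{\ell+1}-S_\ell)\le2rS_\ell/\ell .
\]
Concavity also gives $S_{\ell+1}-S_\ell\le(S_\ell-S_{\lfloor\ell/2\rfloor})/\lceil\ell/2\rceil$. This is $O(1/\ell)$ when $S_\ell=c\log\ell+O(1)$, which proves (\ref{eqn:boost}).

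Part $ii)$. More generally, let $\preceq$ be a random total order whose law is translation invariant. Put $B_x=x+[-\ell,\ell]^D$ and $Q=[1,\ell]^D$. For $x\in Q$ we have $Q\subset B_x$, so (\ref{eqn:sumrule}) gives $\sum_{x\in Q}\delta_{B_x}(x,\Lambda_x)\le2S_\ell$. The expectation of the summand does not depend on $x$. Thus for every site $x$,
\begin{align}
\E\,\delta_{B_x}(x,\Lambda_x)\le2S_\ell/\ell^D. \label{eqn:order}
\end{align}
A deterministic order gives part ii).

Part $iii)$. Order the sites by the values $y_1+\xi_y$, which are almost surely distinct. The law of this order is translation invariant. Write $\Lambda^v=\{y:y_1+\xi_y>v\}$. The variable $x_1+\xi_x$ has density $f(v-x_1)$, and given that it equals $v$, we have $\Lambda_x\setminus\{x\}=\Lambda^v\setminus\{x\}$. For $x\in X$ we have $B_x\subset W_\ell$. Since $\delta\ge0$, (\ref{eqn:order}) implies
\begin{align}
c_1\int_0^1\E\,\delta_{W_\ell}(x,\Lambda^v)\,dv\le2S_\ell/\ell^D,\qquad c_1:=\min_{[-r-1,r+1]}f>0. \label{eqn:rough}
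\end{align}
Enumerate $X=\{x^1,\dots,x^q\}$ and let $X_j=\{x^1,\dots,x^{j-1}\}$. Expand the two terms of (\ref{eqn:delta}) by the chain rule, in opposite orders. This gives
\begin{align}
\delta_{W_\ell}(X,\Lambda^v)=\sum_{j=1}^q\delta_{W_\ell}\big(x^j,(\Lambda^v\setminus X)\cup X_j\big). \label{eqn:chain}
\end{align}
Consider the event $\Lambda^v\cap(X\setminus\{x^j\})=X_j$. It is independent of $\Lambda^v\setminus X$. By the assumption on $f$, its probability is at least some $c_2=c_2(X,f)>0$ for all $v\in[0,1]$ and all $j$. On this event the $j$th term of (\ref{eqn:chain}) equals $\delta_{W_\ell}(x^j,\Lambda^v)$. The expectation of that term is therefore at most $c_2^{-1}\E\,\delta_{W_\ell}(x^j,\Lambda^v)$. Integrating over $v$ and using (\ref{eqn:rough}) proves (\ref{eqn:ti}) with $C=2q/(c_1c_2)$.

To prove (\ref{eqn:as}), put $\ell_j=\lceil e^{\lambda j}\rceil$ and $\delta_j=\delta_{W_{\ell_j}}(X,\Lambda)$. Then $\sum_je^{2\pi j}\,\E\,\delta_j<\infty$, so $e^{2\pi j}\delta_j\to0$ almost surely. For $j\le|t|\le j+1$ and $\ell=\lceil e^{\lambda|t|}\rceil$ we have $\delta_{W_\ell}(X,\Lambda)\le\delta_j$, and (\ref{eqn:cone}) gives the claim.

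Finally, in parts ii) and iii) translation invariance was used only to obtain (\ref{eqn:order}). For a periodic state, (\ref{eqn:order}) still holds if $\E$ includes a uniformly random translate of the state and $S_\ell$ denotes the mean entropy of a cube. So does (\ref{eqn:ti}) in these cases, with the same $C$. \qed

\subsubsection*{Proof of Corollary \ref{cor:gns}}
The vectors $\xi=\alpha_t^A(a)$ and $\alpha_t^{A\cap W}(a)$ have the same GNS norm, which is at most one. Hence $\omega(b^*b)=2\re\langle\xi|b\rangle$. Let $\Pi$ be the spectral projection of $-\log\Delta$ onto $(-\infty,E]$. Inserting $\Delta^{-1/4}\Delta^{1/4}$ gives $|\langle\xi|\Pi|b\rangle|\le e^{E/4}\|b\|_A$. Since $\max(y,0)\le y+e^{-y}$,
\[
E\,\langle\xi|1-\Pi|\xi\rangle\le\langle a|-\log\Delta+\Delta|a\rangle=\omega(a^*[k_A,a])+\omega(aa^*)\le g+1 .
\]
As $\omega(b^*b)\le4$, we get $|\langle\xi|1-\Pi|b\rangle|\le2\sqrt{(g+1)/E}$. Adding the two estimates proves the corollary. \qed

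\subsubsection*{Proof of Theorem \ref{thm:cert}}
The second inequality follows from the first on dividing by $|t|$ and letting $t\to0$. Both sides of the first are continuous in $\omega$, so we may assume that $\rho_A$ is invertible.

The minimizer of $U_s$ is then $\xi_s=s(s+\Delta)^{-1}a$. Put $w_s=x_s-\xi_s$. Completing the square and using Lemma \ref{lem:var} ii),
\begin{align}
\langle w_s|1+s^{-1}\Delta|w_s\rangle=U_s(x_s)-\Phi_A(s)\le U_s(x_s)-L_s(y_s). \label{eqn:energy}
\end{align}
For $-1<\re z<0$ one has $\int_0^\infty s^z(s+\lambda)^{-1}ds=-\pi\lambda^z/\sin(\pi z)$. Subtract the case $\lambda=1$ and continue analytically to $z=it$. The result is
\[
\lambda^{it}=1+\frac{\sinh(\pi t)}{i\pi}\int_0^\infty s^{it}\Big(\frac s{s+\lambda}-\frac s{s+1}\Big)\frac{ds}s .
\]
Apply this to $e^{-H}$ and to $\Delta$, both acting on $a$, and subtract:
\begin{align}
e^{-itH}a-\alpha^A_t(a)=\frac{\sinh(\pi t)}{i\pi}\int_0^\infty s^{it}w_s\,\frac{ds}s. \label{eqn:mellin}
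\end{align}
Expand $w_s$ in a GNS-orthonormal eigenbasis of $\Delta$, with eigenvalues $\lambda_j$ and coefficients $w_{s,j}$. By Cauchy--Schwarz,
\[
\lambda_j^{1/2}\Big|\int_0^\infty s^{it}w_{s,j}\frac{ds}s\Big|^2
\le\lambda_j^{1/2}\int_0^\infty\frac{1}{s+\lambda_j}\frac{ds}{\sqrt s}\ \cdot\int_0^\infty\Big(1+\frac{\lambda_j}s\Big)|w_{s,j}|^2\frac{ds}{\sqrt s}.
\]
The factor before the dot equals $\pi$ by (\ref{eqn:int}). Sum over $j$ and use (\ref{eqn:energy}) and (\ref{eqn:gap}). The squared KMS seminorm of the integral in (\ref{eqn:mellin}) is then at most $\pi^2\omega(o)$, as required. \qed

\subsubsection*{Proof of Corollary \ref{cor:matrix}}
Identify operators in the spans of the $a_i$ and of the $b_i$ with their coordinate vectors. Then
\[
U_s(x)=|v-x|^2+s^{-1}x^\dagger\bD x,\qquad L_s(y)=2\re(y^\dagger\bV v)-y^\dagger(1+s\bD')y .
\]
Take $H=-\log\bD$ and $y_s=(1+s\bD')^{-1}\bV v$. This gives
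\[
U_s(x_s)=v^\dagger\bD(\bD+s)^{-1}v,\qquad L_s(y_s)=v^\dagger\bV^\dagger(1+s\bD')^{-1}\bV v .
\]
By (\ref{eqn:gap}) and (\ref{eqn:int}) we have $\omega(o)=v^\dagger\bG v$, and Theorem \ref{thm:cert} applies. \qed

\subsubsection*{Proof of Theorem \ref{thm:learn}}
The main step is to show that a small certificate exists whenever $\delta_W$ is small. We use the following theorem of Fawzi and Renner \cite{FR}. For any state $\rho$ on three finite-dimensional systems $XLF$, there is a channel $\mathcal R$ from $L$ to $LF$ such that $\nu=(\mathrm{id}_X\otimes\mathcal R)(\rho_{XL})$ satisfies
\begin{align}
\|\rho^{1/2}\nu^{1/2}\|_1^2\ge e^{-I},\qquad I=S(X|L)-S(X|LF). \label{eqn:FR}
\end{align}

\begin{lemma}\label{lem:complete}
Let $X\subset M\subset W$ and $R=W\setminus M$, and suppose that $\rho_M$ is invertible. Let $a\in\A_X$ with $\|a\|\le1$, and take $H=[k_M,\cdot\,]$ on $\A_M$. Then the $y_s\in\A_R$ can be chosen so that $\omega(o)\le3\sqrt{\delta_W(X,M)}$.
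\end{lemma}
\begin{proof}
Purify $\rho_W$ with an auxiliary system $F$, and let $\rho$ be the marginal on $MF$. For this $H$, the operator $x_s$ minimizes $U_s$ over $\A_M$. By Lemma \ref{lem:var} iii) we can choose $y_s$ with $L_s(y_s)=\Phi_{MF}(s)$. Then (\ref{eqn:gap}) and Lemma \ref{lem:var} i) give
\[
\omega(o)=\|a\|_M^2-\tr(\rho^{1/2}a^*\rho^{1/2}a).
\]
Put $L=M\setminus X$. By purity $S(X|LF)=-S(X|R)$, so the quantity $I$ in (\ref{eqn:FR}) equals $\delta:=\delta_W(X,M)$. Let $\nu$ be the recovered state. H\"older's inequality gives $\|\rho^{1/2}\nu^{1/2}\|_1^2\le\|\rho^{1/4}\nu^{1/4}\|_2^2=\tr(\rho^{1/2}\nu^{1/2})$, and so
\[
\|\rho^{1/2}-\nu^{1/2}\|_2^2\le2(1-e^{-\delta})\le2\delta .
\]
The adjoint $T$ of $\mathrm{id}_X\otimes\mathcal R$ is unital and completely positive, and it fixes $a$. By the Kadison--Schwarz inequality, the value of $U_s(x)$ in the state $\nu$ is at least the value of $U_s(Tx)$ in the state $\rho_M$. Lemma \ref{lem:var} i) then shows that $\|a\|_M^2\le\tr(\nu^{1/2}a^*\nu^{1/2}a)$. Therefore
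\[
\omega(o)\le\tr(\nu^{1/2}a^*\nu^{1/2}a)-\tr(\rho^{1/2}a^*\rho^{1/2}a)\le2\|\rho^{1/2}-\nu^{1/2}\|_2\le3\sqrt\delta .\qedhere
\]
\end{proof}

We now analyze the algorithm. A total of $3^m$ product measurement settings covers all Pauli operators in all cells at once. By Hoeffding's inequality and a union bound, $O(16^m\tau^{-2}\log(4^mn/\eta))$ repetitions of each setting suffice for step 1. This is the stated number of copies.

Suppose that step 1 succeeds. Then $\|\tilde\rho_W-\rho_W\|\le2^{-|W|}\tau$. It follows that
\begin{align}
\hat\rho_W=(1-p)\rho_W+p\,\mu,\qquad p=\frac{2\tau}{1+2\tau}, \label{eqn:mix}
\end{align}
for some invertible density matrix $\mu$. In particular $\hat\rho_W$ is invertible and $\rho_W\le2\hat\rho_W$.

Apply Lemma \ref{lem:complete} to the state $\hat\rho_W$, with $M=A\cap W$. It provides an observable $o\in\A_W$ of the form (\ref{eqn:witness}) for the trial generator $[-\log\hat\rho_M,\cdot\,]$, which agrees with $[h_A,\cdot\,]$ on $\A_M$. Because $o$ is positive,
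\[
\omega(o)\le2\tr(\hat\rho_W\,o)\le6\sqrt{\hat\delta_W(X,A)} .
\]
Theorem \ref{thm:cert}, applied to the true state $\omega$, now gives (\ref{eqn:learn1}) and (\ref{eqn:learn2}), since $\pi\sqrt6<8$ and $\sqrt6<3$.

The conditional entropy of the mixture (\ref{eqn:mix}) exceeds the corresponding mixture of conditional entropies by at most the binary entropy of $p$, which is at most $2\sqrt p$. Conditional entropies in $\mu$ are at most $m\log2$. Since $p\le\kappa^2/(64m)$,
\[
\hat\delta_W(X,A)\le\delta_W(X,A)+2pm\log2+4\sqrt p\le\delta_W(X,A)+\kappa .
\]
This is (\ref{eqn:learn3}). \qed

\section{Details of the examples}\label{sec:exproofs}

\subsubsection*{Proof of Proposition \ref{prop:xx}}
Use the Jordan--Wigner transformation starting at site $1$, so that $a=c_1^*$. The state on $[1,n]$ is quasi-free. Its correlation matrix $\bC_n$ is the $n\times n$ corner of the Toeplitz operator $\bC$ on $\ell^2(\mathbb N)$ whose symbol is the indicator of a half circle \cite{JK,PE}. After on-site phase rotations we may take the upper half circle. We have $0<\bC_n<1$. With $c^*(\psi)=\sum_j\psi_jc_j^*$ and $\bk_n=\log(\bC_n^{-1}-1)$, the modular operator acts by $\Delta c^*(\psi)=c^*(e^{-\bk_n}\psi)$.

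\emph{Reduction to one particle.} Let $e_1$ be the first basis vector and $P_\ell$ the projection onto the first $\ell\le n$ coordinates. Put
\[
g_{t,n}=\frac{e^{-it\bk_n}}{2\cosh(\bk_n/2)}\,e_1=\bC_n^{1/2+it}(1-\bC_n)^{1/2-it}e_1 .
\]
Then $\Delta^{1/2}\alpha_t^{[1,n]}(a)=(1+\Delta)c^*(g_{t,n})$, and hence
\[
\langle\alpha_t^{[1,n]}(a)|\Delta^{1/2}|b\rangle=\omega\big(c(g_{t,n})\,b+b\,c(g_{t,n})\big).
\]
The state is even, so only the odd part of $b$ contributes. That part has norm at most one and anticommutes with $c_j$ for $j>\ell$. The expression is therefore bounded in modulus by $2\|P_\ell g_{t,n}\|$. Since $\|\alpha_t^{[1,n]}(a)\|_{[1,n]}^2=\langle e_1,g_{0,n}\rangle$, we obtain
\begin{align}
\|\alpha_t^{[1,n]}(a)-b\|_{[1,n]}^2\ge\langle e_1,g_{0,n}\rangle-4\|P_\ell g_{t,n}\|. \label{eqn:oneparticle}
\end{align}
The operators $\bC_n$ converge strongly to $\bC$, and $c^{1/2+it}(1-c)^{1/2-it}$ is continuous on $[0,1]$. So $g_{t,n}$ converges to the vector $g_t$ defined in the same way from $\bC$.

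\emph{Diagonalizing $\bC$.} Identify $\ell^2(\mathbb N)$ with the Hardy space of the disc by $e_j=z^{j-1}$. The substitution $z=\tanh(w/2)$, $\tilde F(w)=F(z)/\cosh(w/2)$ maps it unitarily, up to a constant, onto the Hardy space of the strip $|\operatorname{Im}w|<\pi/2$. The upper half circle goes to the upper edge.

Write $\tilde F(w)=\int\hat F(p)e^{ipw}dp$. The upper and lower edges contribute $\int|\hat F|^2e^{-\pi p}dp$ and $\int|\hat F|^2e^{\pi p}dp$ to the squared norm, up to a common constant. Thus $\bC$ is multiplication by $(1+e^{2\pi p})^{-1}$. It follows that $\bk=\log(\bC^{-1}-1)$ is multiplication by $2\pi p$, and $e^{-it\bk}$ replaces $w$ by $w-2\pi t$.

For $e_1$ we have $\tilde F=\sech(w/2)$ and $\hat F=\sech(\pi p)$, so its spectral measure is $\sech(\pi p)\,dp$. Hence
\[
\langle e_1,g_0\rangle=\frac12\int\sech^2(\pi p)\,dp=\frac1\pi,\qquad
e^{-it\bk}e_1=\frac{\cosh(w/2)}{\cosh(w/2-\pi t)}=\frac1{\cosh(\pi t)-z\sinh(\pi t)} .
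\]
Every Taylor coefficient of the last function has modulus at most $\sech(\pi t)\le2e^{-\pi t}$. For all real $t$ this gives
\[
\|P_\ell e^{-it\bk}e_1\|\le\min\big(1,2\sqrt\ell\,e^{-\pi t}\big)\le\sqrt2\,\big(\ell e^{-2\pi t}\big)^{1/4}.
\]
Finally, $g_t=\frac12\int\sech(\pi s)\,e^{-i(t+s)\bk}e_1\,ds$ and $\int\sech(\pi s)e^{-\pi s/2}ds=\sqrt2$. Therefore $\|P_\ell g_t\|\le(\ell e^{-2\pi t})^{1/4}$, and (\ref{eqn:oneparticle}) gives the proposition. \qed

\subsubsection*{Proof of Proposition \ref{prop:flat}}
Call the two qubits at each site its control and its target. Divide every column $\{y_1=\text{const}\}$ into segments of $L$ sites. We couple the targets of each segment to the controls of the adjacent $L$ sites in the previous column, so that the state is a product over these groups of $2L$ qubits.

Within a group, number the controls and the targets $1,\dots,L$ along the column. Prepare the targets in $|0\rangle$ and the first $L-1$ controls in $|+\rangle$. Prepare the last control in a state proportional to $e^{\theta/2}|0\rangle+e^{-\theta/2}|1\rangle$, with $\theta=\pi/4$. Apply a CNOT from control $j$ to target $j$ for all $j$, and then from control $j-1$ to target $j$ for $j\ge2$. These gates have range one in the maximum norm.

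The target bits determine the control bits, and their parity equals the last control bit. The reduced state of the targets is therefore
\[
\rho_T=\frac{e^{\theta P}}{2^L\cosh\theta},\qquad P=\sigma^z_1\cdots\sigma^z_L .
\]
Consider the group that contains the target at $x$. The region $A$ contains all of its targets and none of its controls, so $\rho_A=\rho_T\otimes\rho'$. Let $a$ be $\sigma^x$ on the target at $x$. It anticommutes with $P$, so $\alpha_1^A(a)$ equals $a'=iPa$ up to an operator of zero seminorm. Since $a'$ also anticommutes with $P$,
\[
\rho_A^{1/2}a'\rho_A^{1/2}=\frac{a'\otimes\rho'}{2^L\cosh\theta}.
\]
The operator $a'$ is a product of traceless factors, one on each of the $L$ targets. An operator $b$ whose support has diameter less than $L-1$ acts trivially on one of these targets, so it is orthogonal to $a'$ in the KMS inner product. Hence
\[
\|\alpha_1^A(a)-b\|_A^2\ge\|a'\|_A^2=1/\cosh(\pi/4)>3/4 ,
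\]
which proves the proposition. \qed

\end{document}
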